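# Continuous Densities Whose Fourier Series Have No Uniformly Convergent Rearrangement

Claude

*Autonomous unpublished manuscript*

**Summary.** Kernel and histogram estimators of a uniformly continuous density converge uniformly in the location and over a wide range of smoothing parameters. For the trigonometric series estimator, continuity of the density is not enough. We show that reordering the exponentials cannot remove this defect. For a dense $G_\delta$ set of continuous densities on the circle, every rearrangement of the Fourier series has partial sums that are unbounded in the supremum norm. This gives a negative answer to a question of Ulyanov (1964). For these densities no ordering, even one that depends on the density and the data, makes the estimator uniformly consistent over the full range of smoothing parameters.

## 1. Introduction

An orthogonal series estimator keeps finitely many empirical coefficients, and their number is its smoothing parameter. Nolan and Marron (1989) studied such estimators together with kernel estimators and histograms. They sought convergence that is uniform over a whole range of smoothing parameters, since any automatic or location-adaptive choice within that range is then consistent.

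For kernels and histograms, uniform continuity of the density controls the bias. In their trigonometric example they also assume bounded variation. Some restriction is needed when the terms are taken in their natural order, because the Fourier series of a continuous function may diverge. Olevskii (1975) showed that any other order fixed in advance also fails for some continuous function.

The order need not be fixed in advance, however. It can be estimated, just as the smoothing parameter is. One must then ask whether every continuous function has a good order of its own. This is the problem of Ulyanov (1964): can the Fourier series of every continuous function be rearranged so as to converge uniformly?

The earlier results known to us are all positive. Révész (1990) proved that there is always a rearrangement with a uniformly convergent *subsequence* of partial sums. The whole sequence can be made to converge if the series with random signs converges uniformly; see Révész (1994). Konyagin (2008) reached the same conclusion when the modulus of continuity is $o(1/\log\log(1/h))$.

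We prove that the answer in general is negative, and that it is negative for most continuous densities in the sense of category. The result covers all orderings of the complex exponentials, and hence all rearrangements of the real terms $a_j\cos 2\pi jx+b_j\sin 2\pi jx$. We do not treat the pure cosine system, or orderings of the real system that separate a sine from the cosine of the same frequency. The proof gives no useful rate of divergence.

Section 2 describes the estimators and Sect. 3 states the results. Section 4 deduces the corollaries and shows that a single data-based subset of frequencies can still be consistent. Section 5 contains the proof of the main theorem.

## 2. Examples of Reordered Series Estimators

Write $\mathbf T=\mathbf R/\mathbf Z$ and $e(t)=e^{2\pi it}$, and let $\|\cdot\|$ be the supremum norm. The *spectrum* of a function on a torus is the set of frequencies with nonzero coefficient. For a finite set $A$ of frequencies, $f_A$ is the sum of the Fourier terms of $f$ with frequencies in $A$.

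Let $\xi_1,\dots,\xi_n$ be independent with density $p$ on $\mathbf T$. The coefficients $c_j$ of $p$ are estimated by $\hat c_j=n^{-1}\sum_i e(-j\xi_i)$. Put

$$\hat p_A(x)=\sum_{j\in A}\hat c_j\,e(jx).$$

Given an enumeration of $\mathbf Z$, which we call an ordering, write $p_m$ and $\hat p_m$ when $A$ consists of its first $m$ members.

(2.1) Nonrandom orderings. The natural order is one example. Another is an ideal order, chosen with full knowledge of $p$. In either case $p_m-p$ is the bias.

(2.2) Automatic orderings. Here the ordering may depend measurably on the sample, as well as on $n$ and $p$. For example, the frequencies in some range may be sorted by $|\hat c_j|$, in the spirit of the inclusion rule of Kronmal and Tarter (1968).

(2.3) Automatic subsets. The data select one set $A$, and nothing is required of any smaller set.

For (2.1) and (2.2), the property considered by Nolan and Marron is

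$$\max_{L_n\le m\le U_n}\|\hat p_m-p\|\to0\quad\text{whenever } L_n\to\infty,\ L_n\le U_n \text{ and } U_n\log n/n\to0. \tag{2.4}$$

## 3. Statement of Results

The main result concerns polynomials.

**(1) Theorem.** *For every $C$ there is a trigonometric polynomial $g$ on $\mathbf T$, with $\|g\|\le1$, such that every ordering of its spectrum has an initial segment $A$ with $\|g_A\|>C$.*

Let $\mathcal D$ be the complete metric space of continuous densities on $\mathbf T$, with the supremum norm.

**(2) Corollary.** *There is a dense $G_\delta$ set $\mathcal R\subset\mathcal D$ such that $\sup_m\|p_m\|=\infty$ for every $p\in\mathcal R$ and every ordering of $\mathbf Z$. In particular, no rearrangement of the real Fourier series of $p$ converges uniformly.*

**(3) Corollary.** *Let $p\in\mathcal R$ and use any automatic ordering. If $\|\hat p_{U_n}-p\|\to0$ in probability for a nonrandom sequence $U_n$, then there is a nonrandom sequence $L_n\to\infty$ for which*

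$$\max_{L_n\le m\le U_n}\|\hat p_m-p\|\to\infty\quad\text{in probability.}$$

*Hence (2.4) fails, even in probability, for every automatic ordering.*

## 4. Examples

### *4.1. Nonrandom Orderings*

Let $\mathcal O_i$ be the set of $p\in\mathcal D$ for which there are a finite subset $F$ of the spectrum and a polynomial $V$, with $\int|V|\le1$, having the following property. Every finite list of distinct integers that includes $F$ has an initial segment $A$ with $\|V*p_A\|>i$. For fixed $V$ there are only finitely many functions $V*p_A$, each continuous in $p$. So $\mathcal O_i$ is open.

It is also dense. Start from a strictly positive polynomial density $p_0$ and a small $a>0$, and take $g$ from Theorem 1 with $C=3i/a$. After multiplication by an exponential, the spectrum $F$ of $g$ lies in an interval $[N-h,N+h]$ with $N-2h>\deg p_0$. Let $p=p_0+a(g+\bar g)$. Let $3V$ be the modulated de la Vallée Poussin kernel whose coefficients equal 1 on that interval and vanish outside $[N-2h,N+2h]$. Then $V*p_A=ag_A/3$, so $p\in\mathcal O_i$.

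Corollary 2 follows from Baire's theorem with $\mathcal R=\bigcap_i\mathcal O_i$. For its last assertion, list $j$ and $-j$ consecutively and note that $|c_j|\le1$.

### *4.2. Automatic Orderings*

Fix $i$ and the corresponding $F$ and $V$. Consistency of $\hat p_{U_n}$ forces $F$ to lie among the first $U_n$ frequencies with probability tending to one. The finitely many $\hat c_j$ that affect $V*\hat p_A$ converge to $c_j$. So, with probability tending to one, some $m\le U_n$ has $\|\hat p_m\|>i$. This $m$ exceeds $i$, because $|\hat c_j|\le1$. Letting $i=L_n$ increase slowly enough proves Corollary 3.

### *4.3. Automatic Subsets*

By contrast, the theorem of Révész (1990) gives a consistent estimator of type (2.3). Let $m_n=\lfloor n^{1/3}\rfloor$. Hoeffding's inequality gives $\sum_{|j|\le m_n}|\hat c_j-c_j|\to0$ almost surely, so the empirical Fejér mean $\tilde p$ of order $m_n$ converges uniformly to $p$.

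Choose $\hat A\subset[-m_n,m_n]$ to minimize $\|\hat p_A-\tilde p\|$. Almost surely, $\limsup\|\hat p_{\hat A}-p\|\le\|p_A-p\|$ for every finite $A$. By Révész's theorem the infimum of the right side is zero for every $p\in\mathcal D$.

## 5. Proof of Theorem 1

Fix $C\ge1$. It suffices to find a polynomial $T$ on a torus of any dimension, with $\|T\|\le3$, such that every ordering has an initial segment with $\|T_A\|>C$. Indeed, substitute $(t,zt,z^2t,\dots)$ for the variables. For a large integer $z$, distinct frequencies stay distinct and the finitely many norms $\|T_A\|$ change arbitrarily little.

The spectrum of $T$ will be a product $\{|\eta|<P/2\}\times\Lambda$, with one *row* for each $\lambda\in\Lambda$. The variable dual to $\eta$ selects one of $P$ *addresses*, as in the address function of Boolean complexity. Each address stores a bounded polynomial with spectrum in $\Lambda$.

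An initial segment that takes only part of a row spreads the contents of that row to other addresses. We show that $T_A$ can then stay bounded only if most rows are cut periodically. An ordering therefore nearly induces an ordering of the pairs (residue class, row). One of the stored polynomials defeats this induced ordering.

We often use the inequality $\|f_\Gamma\|\le\|f\|$, valid for a polynomial $f$ and a subgroup $\Gamma$ of frequencies.

### *5.1. Multipliers*

Let

$$B_q=\{j\in\mathbf Z^d:\max_i|j_i|<q\},\qquad w_q(j)=\prod_i\frac{q-|j_i|}{q^2},\qquad W_q(x)=\sum_{j\in B_q}w_q(j)e(j\cdot x).$$

Then $w_q$ is a probability distribution with $q^{-2d}\le w_q\le q^{-d}$ on $B_q$, and $W_q\ge0$. If $M$ divides $q$, all residue classes modulo $M$ have the same mass.

For $f$ on a finite abelian group, $\|f\|_*$ is the sum of the absolute values of its Fourier coefficients. For $f$ on $B_q$, it is the least total variation of a measure $\mu$ on $\mathbf T^d$ with $\hat\mu=f$ on $B_q$.

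The first lemma is a version of the logarithmic bounds of Olevskii (1975) and Bochkarev (1975).

**(4) Lemma.** *Let $0\le f_0\le\dots\le f_k\le1$ on a finite abelian group, with $\|f_l\|_*\le C$. Let $x_l$ and $y_l$ be the mean and mean square of $f_l-f_{l-1}$. For $0<\varepsilon<1/4$,*

$$\sum_{l:\,x_l\le2\varepsilon}y_l\le\frac{24C}{\log(1/(4\varepsilon))}.$$

*Proof.* Interpolate linearly, parametrize the path by its mean $t$, and extend it constantly to $[-1,2]$. Each Fourier coefficient $\alpha(t)$ is 1-Lipschitz. Assigning each pair of times to the one where $|\alpha|$ is larger gives

$$\iint_{s<t}\frac{|\alpha(t)-\alpha(s)|^2}{(t-s)^2}\le\int_{-1}^2\int_{\mathbf R}\min\Big(1,\frac{4|\alpha(t)|^2}{u^2}\Big)du\,dt=8\int_{-1}^2|\alpha|.$$

Sum over the coefficients. The right side is then at most $24C$. By Parseval's identity and monotonicity, the numerator on the left is at least the sum of the $y_l$ whose time intervals lie in $[s,t]$. Each $y_l$ therefore receives weight at least

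$$\int_0^1\!\!\int_0^1(x_l+u+v)^{-2}\,du\,dv\ge\log\frac1{2x_l}.\qquad\square$$

The second lemma is a stable form of the idempotent theorem of Helson (1953) and Cohen (1960).

**(5) Lemma.** *Given $C,d$ and $\omega>0$, there are an integer $M$ and $\theta>0$ such that the following holds for every $q$. If $A\subset B_q$, $\|f\|_*\le C$, and the mean of $|1_A-f|^2$ over $B_q$ is at most $\theta$, then $A$ differs from an $M$-periodic set on at most $\omega|B_q|$ points of $B_q$.*

*Proof.* Write $f=\hat\mu$ with $\mu$ of total variation at most $C$. Divide $\mathbf T^d$ into cubes of side $1/q$, ranked by decreasing $|\mu|$-mass. Majorizing $1_{B_q}$ by a multiple of $w_{2q}$ and using the decay of $W_{2q}$ gives, for every measure $\nu$,

$$|B_q|^{-1}\sum_{B_q}|\hat\nu|^2\le c_d\sum_{\text{cubes}}|\nu|(\text{cube})^2.$$

Choose $\tau$, the reciprocal of an integer, with $\tau\le1/2$ and $4\pi d\tau C\le1/20$. Put $\beta(I)=\min\{\omega,(\tau^{I+1}/2)^d\}$. For each $I$ choose $I'>I$ with $2500c_dC^2/I'<\beta(I)/2$.

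Iterating $I\mapsto I'$, we find $I\le I_*(C,d,\omega)$ such that the cubes with ranks in $(I,I']$ have total mass at most $1/100$. Let $\Psi$ be the transform of $\mu$ restricted to the first $I$ cubes. Take $2500\theta<\beta(I_*)/2$. By Chebyshev's inequality, $|1_A-\Psi|\le1/20$ outside an exceptional set of proportion less than $\beta(I)$.

Call an integer $h\in[0,\tau q]$ *admissible* for the $i$th axis if $hx_i$ is within $\tau$ of an integer for the center $x$ of each of the first $I$ cubes. By the pigeonhole principle each axis has at least $\tau^{I+1}q$ admissible integers. Changing every coordinate of $j$ by plus or minus an admissible integer changes $\Psi(j)$ by at most $1/20$.

With the signs pointing inward, every $j\in B_q$ reaches at least $\beta(I)|B_q|$ points of $B_q$, and one of these is not exceptional. So $\Psi$ is within $1/10$ of 0 or 1 throughout $B_q$. Let $E$ be the set where it is near 1. Then $E$ agrees with $A$ off the exceptional set, and within $B_q$ it is invariant under admissible shifts.

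If $q\ge\tau^{-I-1}$, Dirichlet's theorem gives each axis an admissible $h$ in $[1,\tau^{-I}]$. So $M=(2\tau^{-I_*-1})!$ works. For smaller $q$ we have $M\ge2q$, and the assertion is trivial. $\square$

**(6) Lemma.** *Given $C,d$ and $0<\varepsilon<1/4$, there is $q\ge4$ with the following property. If $\emptyset=A_0\subset\dots\subset A_k=B_q$ and $\|1_{A_l}\|_*\le C$, then the increments of $w_q$-mass at most $\varepsilon$ have total mass at most $24C/\log(1/(4\varepsilon))+1/200$.*

*Proof.* Merge consecutive small increments, closing a group when its mass exceeds $\varepsilon$ or a large increment follows. The groups have mass at most $2\varepsilon$, and the shortened chain has at most $3/\varepsilon$ increments.

Take $M$ from Lemma 5 with $\omega=2^{-d}\varepsilon/2400$, and let $q=4M$. Let $f_l$ be the conditional expectation of $1_{A_l}$ under $w_q$, given the residue modulo $M$. If $1_{A_l}=\hat\mu$ on $B_q$, the coefficients of $f_l$ on $\mathbf Z_M^d$ are $\int W_q(r/M-x)\,d\mu(x)$. Since $\sum_rW_q(r/M-x)\le1$, we have $\|f_l\|_*\le C$.

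By Lemma 5, $1_{A_l}-f_l$ has mean square at most $2^d\omega$ under $w_q$. Orthogonality gives $y_l\ge x_l-2^{d+2}\omega$. Now apply Lemma 4. $\square$

### *5.2. A Sparse Set Containing Many Boxes*

A *block* is a family $(u_j)_{j\in B_q}$ of distinct lattice points that is affine in $j$. It is *closed* in a set if it lies in that set and its linear span contains no other point of the set. Put $Q=|B_q|$ and $K=4Q+1$.

**(7) Lemma.** *Given $\rho>0$ there is $d$ such that, for all $q\ge4$ and all $m_0$, the following holds. There are $N$, a sequence of finite sets $X\subset\{1\}\times\mathbf Z^N$ with $|X|\to\infty$, and a random closed block $(u_j)$ in each $X$, with the properties below. The indices $j,j'$ are drawn independently from $w_q$.*

(a) *The span of any $m\le m_0$ points of $X$ contains at most $Km$ points of $X$.*

(b) *The law of $u_j$ is within $o(1)$ of the uniform law on $X$ in total variation.*

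(c) *For fixed $k$, uniformly over disjoint $X_1,\dots,X_k\subset X$, each of proportion at most $\rho q^{-2d}$, the probability that $u_j$ and $u_{j'}$ lie in the same $X_l$ is at most $3\rho+o(1)$.*

*Proof.* Call $(j,j')$ *regular* if:

- the cosine of the angle between $(1,j)$ and $(1,j')$ has absolute value at most $\rho$;
- the entries of $j-j'$ have greatest common divisor 1;
- the line through $j$ and $j'$ contains no other point of $B_q$.

For large $d$ the pair is regular with probability at least $1-\rho$, uniformly in $q\ge4$. The first condition follows from Chebyshev's inequality. For the second, a prime $\ell<2q$ divides $j_i-j_i'$ with probability at most $1/\ell+1/q\le\min(3/4,3/\ell)$, and the sum over $\ell$ of the $d$th powers of these bounds tends to zero. Given the second condition, the third holds as soon as some coordinate has $j_i>q/2$ and $j_i'<-q/2$.

*The set.* Let $N=4Q(m_0+d)$, and identify $u\in\mathbf Z^N$ with $(1,u)$. Let $\gamma_j$ be the centered normal density on $\mathbf R^N$ with covariance $(1+|j|^2)I$, and let $\gamma=\sum_j w_q(j)\gamma_j$. With $H\to\infty$, include each $u$ in $X$ independently with probability

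$$\sigma(u)=H^{-N/(2Q)}\gamma(u/H).$$

Then $|X|/n_0\to1$ in probability, where $n_0=H^{N-N/(2Q)}$.

The points of an affine subspace of dimension $m$ are determined by some $m$ of their coordinates. For $m\le m_0+d$, the sum of $\sigma$ over the subspace is therefore $O(H^{-N/(4Q)})$. So the expected number of choices of $m\le m_0$ points of $X$, together with $4Qm+1$ further points of $X$ in their span, tends to zero. This proves (a) with probability tending to one.

*The block.* Draw $h_0,\dots,h_d\in\mathbf Z^N$ independently, with probabilities proportional to $\exp(-|h|^2/2H^2)$, and put $u_j=h_0+\sum_i j_ih_i$. Call this block *tame* if $h_1,\dots,h_d$ are linearly independent and all $|h_i|\le H\log\log H$. Tameness has probability tending to one.

Restrict the law of the block to tame blocks and multiply it by

$$\prod_{j\in B_q}1\{u_j\in X\}/\sigma(u_j).$$

Call the resulting measure $\nu$. By the bound on sums of $\sigma$, the expected $\nu$-mass of blocks that are not closed tends to zero.

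Fix a regular pair. For $u\ne u'$, the corresponding marginal of $\nu$ is

$$\nu_{jj'}(u,u')=\Pr\{u_j=u,\,u_{j'}=u'\}\;Y(u,u')\;\frac{1\{u,u'\in X\}}{\sigma(u)\sigma(u')}. \tag{5.1}$$

Here $Y$ is the conditional expectation over the $h_i$ of the tameness indicator times the remaining factors. It does not depend on whether $u,u'\in X$, and its mean over $X$ is the conditional probability of tameness.

Two conditionally independent blocks share a further point with probability $O(H^{-N})$. To see this, let $l$ be a third index, and take an integer vector $v$ orthogonal to $(1,j)$ and $(1,j')$ but not to $(1,l)$. The shifts $h_i\mapsto h_i+v_iz$, $z\in\mathbf Z^N$, fix $u_j,u_{j'}$ and move $u_l$. On each orbit, $z$ has a discrete normal law with atoms $O(H^{-N})$.

On tame blocks $\prod_j\sigma(u_j)^{-1}\le H^{N/2+o(1)}$. It follows that $\operatorname{Var}Y\le H^{-N/2+o(1)}$.

Because $j-j'$ is primitive, the map $(h_i)\mapsto(u_j,u_{j'})$ is onto $\mathbf Z^{2N}$. Poisson summation over its kernel shows that the probability in (5.1) is

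$$(1+o(1))H^{-2N}\gamma_{jj'}(u/H,u'/H),$$

uniformly. Here $\gamma_{jj'}$ is the density of a normal pair $(G,G')$ with marginals $\gamma_j,\gamma_{j'}$. Its coordinate pairs are independent, with correlation at most $\rho$ in absolute value. Substituting this expression in (5.1), and replacing $Y$ by 1, changes the measure by $o(1)$ in expected total variation.

The same argument with one index shows that the marginal of $u_j$ is asymptotically

$$\bar\nu_j(u)=n_0^{-1}(\gamma_j/\gamma)(u/H),\qquad u\in X.$$

Averaging over $j$ proves (b), and shows that the mass of $\nu$ tends to one.

For (c), partition $\mathbf R^N$ into finitely many cubes and the complement of their union. On a product $E\times E'$ of cells, let

$$\Theta=\frac{\gamma_{jj'}(E\times E')}{\gamma_j(E)\gamma_{j'}(E')}.$$

For a suitable partition, $\Theta\,\gamma_j\otimes\gamma_{j'}$ is arbitrarily close to $\gamma_{jj'}$ in $L^1$. Thus $\Theta(u/H,u'/H)\bar\nu_j(u)\bar\nu_{j'}(u')$ approximates $\nu_{jj'}$ arbitrarily well in expected total variation.

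Under this approximation $X_l\times X_l$ has mass $\mathbf E f(G)f'(G')+o(1)$, uniformly in $X_l$. Here $f$ and $f'$ give the $\bar\nu_j$- and $\bar\nu_{j'}$-proportions of $X_l$ in each cell. Gebelein's (1941) inequality states that functions of $G$ and $G'$ have correlation at most $\rho$. Since $0\le f,f'\le1$,

$$\mathbf Ef(G)f'(G')\le \mathbf Ef\,\mathbf Ef'+\rho\sqrt{\mathbf Ef\,\mathbf Ef'}.$$

As $\gamma_j/\gamma\le q^{2d}$, we have $\mathbf Ef\le\rho+o(1)$. Summing over $l$ gives at most $2\rho+o(1)$, and the irregular pairs add at most $\rho$.

Finally, refine the partition slowly, choose a typical $X$ for each $H$, discard the blocks that are not closed, and normalize $\nu$. $\square$

From now on, $o(1)$ refers to this sequence of sets. It is essential that $K$ does not depend on $m_0$.

### *5.3. The Frequency Set*

Let

$$\Lambda=\{u^1\otimes\dots\otimes u^5:u^i\in X\}\subset\mathbf Z^D,\qquad D=(N+1)^5.$$

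Each factor has first coordinate 1, so $\Lambda$ may be identified with $X^5$. A *plane* is a subset obtained by fixing three factors. It has $|\Lambda|^{2/5}$ points.

**(8) Lemma.** *Let $f(x)=\sum_{\lambda\in\Lambda}a_\lambda e(\lambda\cdot x)$.*

(i) *Given $C$ and $\zeta>0$, there are $s,m_*$, depending only on $C,\zeta,K$, with the following property. If $m_0\ge m_*$ and $\|f\|\le C$, then $\sum|a_\lambda|^2\le\zeta$ outside some union of at most $s$ planes.*

(ii) *There is $C_K$, depending only on $K$, such that $\sum_E|a_\lambda|\le C_K\|f\|$ whenever $E\subset\Lambda$ and $|E|\le m_0/5$.*

(iii) *If the first factors of the members of $E$ are linearly independent, and so are the second factors, then $\sum_E|a_\lambda|\le\|f\|$.*

*Proof.* (i) Put $\tau_0=\zeta$. For $i=0,1,2$ choose $n_i\ge2$ with $n_i!\,\tau_i^{n_i}>2C^{2n_i}$, and put $\tau_{i+1}=\tau_i/(6Kn_i^2)$. Let $m_*=\max n_i$.

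Give $\lambda$ mass $|a_\lambda|^2$, and remove all planes of mass greater than $\tau_3$. There are at most $s=10C^2/\tau_3$ of them. Suppose the remaining mass exceeds $\tau_0$. Choose the largest $i\le3$ for which some fiber with $i$ fixed factors has remaining mass greater than $\tau_i$. Then $i\le2$.

Draw $n_i$ independent points from the normalized remaining mass on this fiber, and select three free factors. Each value of a free factor has probability at most $\tau_{i+1}/\tau_i$. By Lemma 7(a), all three families of factors are linearly independent with probability at least $1/2$.

Kruskal's (1977) theorem implies that a sum of $m$ simple tensors with three linearly independent families of factors has no other expression as a sum of $m$ simple tensors, apart from order. At such a frequency the coefficient of $f^{n_i}$ is therefore $n_i!\prod a_\lambda$. Parseval's identity gives

$$C^{2n_i}\ge\|f^{n_i}\|_2^2\ge n_i!\,\tau_i^{n_i}/2,$$

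a contradiction.

(ii) Let $V$ be the span of all factors of members of $E$. By Lemma 7(a), every subset of $X\cap V$ has size at most $K$ times its rank. Horn's (1955) theorem states that such a set is a union of $K$ independent sets. So $\Lambda\cap V^{\otimes5}$ is a union of $K^5$ independent sets. By Drury's (1970) union theorem, the absolute coefficient sum of a polynomial with such a spectrum is at most $C_K$ times its supremum norm. Apply this to the projection of $f$ on $V^{\otimes5}$.

(iii) A linear combination of members of $E$ with at least two nonzero coefficients is not a simple tensor. So the span of $E$ meets $\Lambda$ only in $E$. Project on that span and use the linear independence of $E$. $\square$

### *5.4. Selection of Blocks*

We now fix a first group of constants, all depending only on $C$.

- Put $C'=8C+3$, and define $\varepsilon$ by $24C'/\log(1/(4\varepsilon))=1/200$.
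- Put $\rho=\varepsilon/400$. Take $d$ from Lemma 7, and take $q$ from Lemma 6 for $C',d,\varepsilon$.
- Put $\delta=\rho q^{-2d}$. Choose $k$ with $(2/k)^{1/5}\delta^{-6/5}\le1/10$, and put $\delta'=\delta/(4k)$.
- Take $M_1,\theta_1$ from Lemma 5 in dimension one, with norm bound $5C/\delta'$ and accuracy $\delta\delta'$.

A *coloring* is a map from $\mathbf Z_{M_1}\times\Lambda$ to $\{0,\dots,k\}$ in which color 0 has proportion at most $3\delta$ and each other color has proportion at most $2/k$.

Given a coloring and a block $\boldsymbol\lambda=(\lambda_j)$ in $\Lambda$, draw $a$ uniformly from $\mathbf Z_{M_1}$ and $j$ from $w_q$. The *score* of the block is the probability that both of the following occur:

- no point of $\{a\}\times\boldsymbol\lambda$ has color 0;
- the color of $(a,\lambda_j)$ has proportion at most $\varepsilon$ in $\mathbf Z_{M_1}\times\{\lambda_j\}$, or has $w_q$-mass at most $\varepsilon$ in $\{a\}\times\boldsymbol\lambda$.

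**(9) Lemma.** *There is $r_0=r_0(k,M_1)$ such that, for large $|X|$, some list of $r_0|\Lambda|$ closed blocks in $\Lambda$ contains, for every coloring, a block of score at least $1/20$.*

*Proof.* Fix a coloring of the six-fold product $\mathbf Z_{M_1}\times X^5$. Call a point of nonzero color *thin* in a coordinate direction if its color has proportion at most $\delta$ on the line through it in that direction.

Consider a nonzero color of proportion $z$, and the set of its points that are thin in no direction. Each of the six projections of this set has proportion at most $z/\delta$. The Loomis–Whitney (1949) inequality bounds the fifth power of the set's proportion by the product of these six numbers. Summing $(z/\delta)^{6/5}$ over the colors gives at most $1/10$. Hence, in some direction, thin points have proportion at least $0.8/6$.

Form a closed block in $\Lambda$ by placing the random block of Lemma 7 in one factor and choosing the other four factors uniformly. Use the direction just found, or any factor if that direction is $\mathbf Z_{M_1}$. By (b), the point $(a,\lambda_j)$ is asymptotically uniform.

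The probability that $\{a\}\times\boldsymbol\lambda$ contains color 0 is at most $3\delta q^{2d}+o(1)<1/100$. If the direction is a factor of $X^5$, then (c) bounds the probability that the point is thin while its color has mass above $\varepsilon$ in the block by $(3\rho+o(1))/\varepsilon<1/100$. The expected score thus exceeds $1/10$, and the score is at least $1/20$ with probability at least $1/20$.

Now sample $r_0|\Lambda|$ blocks independently, choosing the factor at random. The probability that they all fail for some coloring is at most $(k+1)^{M_1|\Lambda|}(0.99)^{r_0|\Lambda|}$. This is less than one for a suitable $r_0$. $\square$

Call a row *crowded* if it lies in more than $Qr_0/\delta$ of the listed blocks. Crowded rows have proportion at most $\delta$. Discard the blocks that contain one.

### *5.5. The Polynomial*

Let $\mathcal G$ be a finite $1/2$-net in the unit ball, for the supremum norm, of the polynomials

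$$g(r,z)=\sum_{a\in\mathbf Z_{M_1}}\sum_{j\in B_q}g_{aj}\,e(ar/M_1+j\cdot z),\qquad (r,z)\in\mathbf Z_{M_1}\times\mathbf T^d.$$

Put $\Delta=1+\lceil M_1|\mathcal G|Qr_0/\delta\rceil$. Choose a sequence $\phi$, supported on some interval $[0,R_0)$, with $|\phi|\le1$ and $|\hat\phi|\ge4\Delta$ everywhere on $\mathbf T$. To obtain one, truncate and shift the Fourier series of $5\Delta\exp(iu\cos2\pi t)$ for large $u$. Its coefficients tend to zero uniformly as $u\to\infty$, by van der Corput's lemma. Put $R=R_0+\Delta+1$.

There is a constant $C_\phi$ with the following property on every cyclic group. If a function is a translate of $\phi$ plus at most $\Delta$ point masses of modulus at most one, then its convolution inverse has $\ell^1$ norm at most $C_\phi$. Indeed, the functions

$$\Big(\hat\phi(z_0)+\sum_{i=1}^\Delta a_ie(z_i)\Big)^{-1},\qquad |a_i|\le1,$$

are uniformly smooth on $\mathbf T^{\Delta+1}$, so their absolute coefficient sums are uniformly bounded.

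The second group of constants also depends only on $C$.

- Choose $\omega>0$ with $(1+4R)^2\omega<\theta_1$ and $4QR\omega<1$.
- Put $C_2=2RCC_KC_\phi/\delta'$. Take $M,\theta$ from Lemma 5 in dimension one, with norm bound $C_2$ and accuracy $\omega$. We may assume that $M_1$ divides $M$.
- Choose $0<\zeta\le\delta'$ with $12R^2\zeta^2\le\theta$.
- Take $s$ from Lemma 8(i), with norm bound $CC_\phi$ and error $\zeta^3/(324R)$.
- Put $\beta=\zeta/(2000sR)$ and $J_0=\lceil4/\beta^2\rceil$.

Only now do we fix $m_0$, sufficiently large in terms of these constants, and let $|X|\to\infty$.

Let $S$ be the least multiple of $4M$ that is at least $|\Lambda|$, and put $P=RS$, so that $P\le2R|\Lambda|$. At the addresses $b\in\mathbf Z_P$ we store polynomials $T_b$ on $\mathbf T^D$. They come in three kinds of *item*.

- Each row has a *pattern*: $T_{b_\lambda+i}(x)=\phi(i)e(\lambda\cdot x)$ for $0\le i<R_0$, where $b_\lambda\equiv0\pmod R$.
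- Each row has a *spike*: $T_{b'_\lambda}(x)=e(\lambda\cdot x)$, where $b'_\lambda\equiv R_0\pmod R$.
- Each retained block has a *test* for each $g\in\mathcal G$. It occupies one coset of $(P/M_1)\mathbf Z_P$ among the remaining residues modulo $R$, and is given by

$$T_{b+rP/M_1}(x)=\sum_{a,j}g_{aj}\,e(ar/M_1)\,e(\lambda_j\cdot x),\qquad r\in\mathbf Z_{M_1}.$$

The choice of $R$ leaves room for all the items. Assign their positions by three independent uniformly random injections, one for each kind, and set $T_b=0$ at unused addresses. Since blocks are affine, $\|T_b\|\le1$ for every $b$.

Write $T_b(x)=\sum_\lambda t_\lambda(b)e(\lambda\cdot x)$. Then $t_\lambda=\phi(\cdot-b_\lambda)+t'_\lambda$, where $t'_\lambda$ consists of at most $\Delta$ point masses of modulus at most one. In particular, $t_\lambda$ has at most $R$ nonzero values, $\|t_\lambda\|_1\le R$, and $|\hat t_\lambda|\ge1$.

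**(10) Lemma.** *For large $|X|$, the positions can be chosen with the following properties.*

(a) *All but $o(|\Lambda|)$ rows are separated. This means that, for any two addresses of the row belonging to different items, their difference is at distance at least $\sqrt P$ from $(P/M)\mathbf Z$.*

(b) *All but $o(|\Lambda|)$ rows are generic. This means that the rows with spikes in $b'_\lambda+(P/M)\mathbf Z_P$ satisfy the hypothesis of Lemma 8(iii).*

(c) *Give each address any list of at most $s$ planes, and let $Y_\lambda$ be the set of addresses listing a plane through $\lambda$. Then all but $\zeta|\Lambda|/2$ rows satisfy $|Y_\lambda\cap(2b_\lambda-Y_\lambda)|\le J_0$.*

*Proof.* A given row violates (a) or (b) with probability $o(1)$. For (b) this uses Lemma 7(a) and $m_0\ge M$. Markov's inequality gives these two properties.

Suppose some system of lists violates (c). Since $\sum_\lambda|Y_\lambda|\le sP|\Lambda|^{2/5}$, at least $\zeta|\Lambda|/3$ offending rows have $|Y_\lambda|\le|\Lambda|^{0.45}$.

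Retain the list at each address independently with probability $\beta$. For an offending row, $Y_\lambda$ contains at least $J_0/2$ disjoint orbits of the reflection about $b_\lambda$. One of these orbits survives with probability at least $3/4$. So there is a system using at most $4\beta P$ addresses whose sets $Y'_\lambda$ satisfy

$$|Y'_\lambda|\le|\Lambda|^{0.45},\qquad 2b_\lambda\in Y'_\lambda+Y'_\lambda$$

for at least $\zeta|\Lambda|/6$ rows.

There are at most $|\Lambda|^{24\beta sR|\Lambda|}$ such small systems. For a fixed system, the displayed conditions leave at most $2|\Lambda|^{0.9}$ choices for each $b_\lambda$. The probability that (c) fails is therefore at most

$$|\Lambda|^{24\beta sR|\Lambda|}\;2^{|\Lambda|}\;\big(4|\Lambda|^{-0.1}\big)^{\zeta|\Lambda|/6},$$

which tends to zero. $\square$

Fix such positions. Let $v(\eta)=\min\{1,(2-4|\eta|/P)_+\}$, and define

$$\psi(y)=P^{-1}\sum_\eta v(\eta)e(\eta y),\qquad T(y,x)=\sum_{b\in\mathbf Z_P}\psi(y-b/P)\,T_b(x).$$

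The function $P\psi$ is twice one Fejér kernel minus another, both of degree less than $P$. Hence $\sum_b|\psi(y-b/P)|\le3$, and $\|T\|\le3$. The spectrum of $T$ is $\{|\eta|<P/2\}\times\Lambda$.

### *5.6. Bounded Subsums Cut Most Rows Periodically*

Let $A$ be any subset of the spectrum with $\|T_A\|\le C$, and let $A_\lambda=\{\eta:(\eta,\lambda)\in A\}$. Write $w=w_{P/4}$ and $W=W_{P/4}$, in dimension one. Define

$$\kappa_\lambda(b)=\frac1P\sum_{\eta\in A_\lambda}v(\eta)e(\eta b/P),\qquad \tilde\kappa_\lambda(b)=\frac14\sum_{\eta\in A_\lambda}w(\eta)e(\eta b/P),$$

where $w=0$ off $B_{P/4}$. Put $F_\lambda=\kappa_\lambda*t_\lambda$ and $\tilde F_\lambda=\tilde\kappa_\lambda*t_\lambda$. Norms and convolutions on $\mathbf Z_P$ use counting measure.

Evaluating $T_A$ and its Fejér mean in $y$ at $y=b/P$ gives

$$\Big\|\sum_\lambda F_\lambda(b)e(\lambda\cdot x)\Big\|\le C,\qquad \Big\|\sum_\lambda\tilde F_\lambda(b)e(\lambda\cdot x)\Big\|\le C\qquad\text{for all }b. \tag{5.2}$$

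Also $\|\kappa_\lambda\|_2\le1$ and $|\kappa_\lambda(-b)|=|\kappa_\lambda(b)|$.

*Step 1: most kernels are concentrated.* Let $\|f\|_{(J)}$ be the $\ell^2$ norm of $f$ after its $J$ largest entries are deleted. We claim that, for some $J$ depending only on $C$, all but $\zeta|\Lambda|$ rows have

$$\|\kappa_\lambda\|_{(J)}\le\zeta. \tag{5.3}$$

Let $\phi^{-1}$ be the convolution inverse of $\phi$, and put

$$G_\lambda=\phi^{-1}*F_\lambda=\kappa_\lambda(\cdot-b_\lambda)+\phi^{-1}*t'_\lambda*\kappa_\lambda.$$

The $G_\lambda$ satisfy (5.2) with bound $CC_\phi$. Apply Lemma 8(i) at each address, and form the sets $Y_\lambda$ from the resulting lists. By Markov's inequality and Lemma 10(c), all but $\zeta|\Lambda|$ rows satisfy

$$\|G_\lambda1_{Y_\lambda^c}\|_2\le\zeta/9,\qquad |Y_\lambda\cap(2b_\lambda-Y_\lambda)|\le J_0.$$

Fix such a row. Convolution with $\phi^{-1}*t'_\lambda$ has norm at most $1/4$ on $\ell^2$. There is also $R'$, depending only on $C$, such that $\phi^{-1}$ has $\ell^1$ norm at most $\zeta/(9\Delta)$ outside some $R'$ points. Splitting off the $I$ largest entries of $\kappa_\lambda$, we get

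$$\|\phi^{-1}*t'_\lambda*\kappa_\lambda\|_{(\Delta R'I)}\le\zeta/9+\tfrac14\|\kappa_\lambda\|_{(I)}.$$

Consequently

$$\|\kappa_\lambda(\cdot-b_\lambda)1_{Y_\lambda^c}\|_{(\Delta R'I)}\le2\zeta/9+\tfrac14\|\kappa_\lambda\|_{(I)}.$$

The set $Y_\lambda^c$ and its reflection about $b_\lambda$ cover all but $J_0$ addresses. By the symmetry of $|\kappa_\lambda|$,

$$\|\kappa_\lambda\|_{(J_0+2\Delta R'I)}\le4\zeta/9+\tfrac12\|\kappa_\lambda\|_{(I)}.$$

Iterating a bounded number of times from $I=0$ proves (5.3).

*Step 2: period $M$.* Put $\tau=\zeta/\sqrt J$, and write $F_\lambda=F'_\lambda+F''_\lambda$, where $F'_\lambda$ keeps the entries of modulus above $\tau$. At any one address at most $C^2/\tau^2$ rows have such an entry. Since $m_0$ is large, Lemma 8(ii) gives

$$\sum_\lambda\|F'_\lambda\|_1\le C_KCP.$$

Thus $\|t_\lambda^{-1}*F'_\lambda\|_1\le C_2$ for all but $\delta'|\Lambda|$ rows. For rows satisfying (5.3),

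$$\|t_\lambda^{-1}*F''_\lambda\|_2\le\|F''_\lambda\|_2\le R\zeta+\tau\sqrt{JR}\le2R\zeta.$$

These two convolutions add up to $\kappa_\lambda$, whose transform equals $1_{A_\lambda}$ on $B_{P/4}$. So $1_{A_\lambda}$ differs in mean square on that interval by at most $12R^2\zeta^2\le\theta$ from a function $f$ with $\|f\|_*\le C_2$. By Lemma 5, for all but $2\delta'|\Lambda|$ rows there is an $M$-periodic set $E_\lambda$ that differs from $A_\lambda$ on at most a proportion $\omega$ of $B_{P/4}$.

Write $1_{E_\lambda}(\eta)=\sum_{r\in\mathbf Z_M}\alpha_\lambda(r)e(-r\eta/M)$. For these rows,

$$\tilde\kappa_\lambda(b)=\tfrac14\sum_r\alpha_\lambda(r)W(b/P-r/M)+z_\lambda(b),\qquad\|z_\lambda\|_2\le\sqrt\omega,\quad\|z_\lambda\|_\infty\le\omega. \tag{5.4}$$

Here $W(0)=1$, and $W=O(1/P)$ at distance at least $P^{-1/2}$ from zero.

*Step 3: period $M_1$.* The period $M$ was chosen after the tests, so they cannot be matched to it. The spikes let us replace it by $M_1$. Put

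$$\alpha'_\lambda(r)=4\tilde F_\lambda(b'_\lambda+rP/M),\qquad r\in\mathbf Z_M.$$

For a separated row satisfying (5.4),

$$\|\alpha'_\lambda-\alpha_\lambda\|_2\le4R\sqrt\omega+o(1).$$

So $1_{A_\lambda}$ differs in mean square on $B_{P/4}$ from $\sum_r\alpha'_\lambda(r)e(-r\eta/M)$ by at most $(1+4R)^2\omega+o(1)\le\theta_1$.

At each address in the coset of a generic row, apply (5.2) and Lemma 8(iii) to the rows with spikes in that coset. Summing over these addresses gives

$$\sum_{\lambda\text{ generic}}\|\alpha'_\lambda\|_1\le4CS\le5C|\Lambda|.$$

Hence all but $\delta'|\Lambda|$ generic rows have $\|\alpha'_\lambda\|_1\le5C/\delta'$. This is the norm bound for which $M_1$ was chosen in Lemma 5.

Define

$$\chi_A(a,\lambda)=M_1\sum_{\eta\in A_\lambda,\ \eta\equiv a\ (\mathrm{mod}\ M_1)}w(\eta)\ \in[0,1].$$

Lemma 5 shows that the mean over $a$ of the distance from $\chi_A(a,\lambda)$ to $\{0,1\}$ is at most $2\delta\delta'$, for each row not yet excluded. Altogether, all but $4\delta'|\Lambda|=\delta|\Lambda|/k$ rows are separated, satisfy (5.4), and have

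$$\operatorname{dist}\big(\chi_A(a,\lambda),\{0,1\}\big)\le\delta/2\quad\text{for all but a proportion }\delta/k\text{ of the residues }a. \tag{5.5}$$

Call these rows *good for $A$*.

### *5.7. Conclusion*

Suppose that some ordering has $\|T_A\|\le C$ for all its initial segments. Along the ordering, the mean of $\chi_A$ rises from 0 to 1 in steps of size $o(1)$. Choose initial segments $\emptyset=A_0\subset\dots\subset A_k$, ending with the whole spectrum, between which the mean rises by at most $3/(2k)$. Write $\chi_l=\chi_{A_l}$.

Call a row *good* if it is not crowded and is good for each of $A_1,\dots,A_k$. Give $(a,\lambda)$ color $l\ge1$ if $\lambda$ is good and

$$\chi_l(a,\lambda)-\chi_{l-1}(a,\lambda)\ge1-\delta.$$

Give all other points color 0.

Rows that are not good have proportion at most $2\delta$. By (5.5), color 0 has proportion at most $\delta$ in each good row. Every other color has overall proportion at most $2/k$. So this is a coloring, and Lemma 9 supplies a block $\boldsymbol\lambda$ of score at least $1/20$. Its score is positive, so all its rows are good. In particular, the block was retained.

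Fix $l\ge1$, and let $b$ be the base address of the test belonging to this block and to $g\in\mathcal G$. The contribution of that test to $\tilde F_{\lambda_j}(b)$ is exactly

$$\sum_{r\in\mathbf Z_{M_1}}\tilde\kappa_{\lambda_j}(-rP/M_1)\sum_ag_{aj}e(ar/M_1)=\tfrac14\sum_ag_{aj}\chi_l(a,\lambda_j).$$

By separation and (5.4), the other items contribute at most $R\omega+o(1)$. The block is closed, so we may project the second polynomial in (5.2) on its span and set $x=0$. This gives

$$\Big|\sum_{a,j}g_{aj}\chi_l(a,\lambda_j)\Big|\le4C+4QR\omega+o(1)\le4C+1.$$

Since $\mathcal G$ is a $1/2$-net, this linear functional of $g$ has norm at most $8C+2$. By the Hahn–Banach theorem, the numbers $\chi_l(a,\lambda_j)$ are Fourier coefficients of a measure on $\mathbf Z_{M_1}\times\mathbf T^d$ of total variation at most $8C+2$. Fixing either $a$ or $j$ therefore leaves a function with $\|\cdot\|_*\le8C+2$.

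First fix $j$, and apply Lemma 4 to the functions $\chi_l(\cdot,\lambda_j)$. A nonzero color of proportion $z_l\le\varepsilon$ in this row has $x_l\le z_l+2\delta\le2\varepsilon$ and $y_l\ge z_l/2$. Such colors have total proportion at most $1/100$.

Next fix $a$ for which $\{a\}\times\boldsymbol\lambda$ has no point of color 0. The indicator of the set of $j$ with color at most $l$ is within $\delta$ of $\chi_l(a,\lambda_j)$ at every $j$. Its norm $\|\cdot\|_*$ is thus at most $8C+2+Q\delta\le C'$. By Lemma 6, the colors of mass at most $\varepsilon$ in $\{a\}\times\boldsymbol\lambda$ have total mass at most $1/100$.

The score of the block is therefore at most $1/50$. This contradicts the lower bound $1/20$ and proves Theorem 1. $\square$
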